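# The Worst-Case Noise Amplification of Scalar Linear Secret Sum Computation Is Factorial

Claude

*Autonomous unpublished manuscript*

**Abstract.** In secret sum computation, the destination of a network must recover the sum of $n$ independent standard Gaussian sources, while the signals on $k$ given wiretapped edges must be independent of that sum. Under a necessary connectivity condition, Li and Li constructed linear schemes for $k\le2$ and noted that they tolerate small channel noise. We show how far this robustness extends. Suppose each edge carries one real number of at most unit power, nodes have no local randomness, and $1\le k\le n-1$. Every network satisfying the condition has a linear scheme that amplifies the noise variance of each edge by at most $(n!/(n-k)!)^2$. On an explicit network, every linear scheme incurs at least two thirds of this amplification. For $k\le n-2$, continuous nonlinear schemes obey the same lower bound with $n-1$ in place of $n$. For linear codes and $k=n-1$, the barrier persists when leakage and errors are allowed: at noise level $\sigma=n^{-\alpha n}$, $0\le\alpha\le1$, the destination's best advantage over the eavesdropper in mean squared error is $(\alpha+o(1))n$ on our network. With two real numbers per edge, amplification $kn^2$ suffices.

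## I. Introduction

Network coding [1] lets intermediate nodes mix their inputs, which can also hide information from a wiretapper [2]. In arithmetic network coding [3], the mixing is done over the reals. Li and Li [4] used it for *secret sum computation*, where the sum of independent Gaussian sources must reach the destination while remaining independent of all wiretapped signals. They proved that a connectivity condition is necessary, conjectured that it is sufficient, and constructed linear schemes for one or two wiretapped edges.

Their schemes send one real number per edge and use no local randomness. As they point out, such schemes also run over single-use Gaussian channels of noise variance $\sigma^2$, with mean squared error $O(\sigma^2)$. How large must the hidden constant become when more edges are wiretapped?

We answer this question in the same setting. Normalize each edge to at most unit power. The *amplification* of a scheme is the largest factor by which a small noise variance on one edge is magnified at the output. Without secrecy, amplification $n$ suffices for $n$ sources. With $1\le k\le n-1$ wiretapped edges, let $\Gamma(n,k)$ be the amplification of the best linear scheme on the worst network satisfying the connectivity condition. We prove that
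$$
\frac{n-k+1}{n-k+2}\left(\frac{n!}{(n-k)!}\right)^2\ \le\ \Gamma(n,k)\ \le\ \left(\frac{n!}{(n-k)!}\right)^2. \tag{1}
$$
The two sides differ by a factor of at most $3/2$. For $k=n-1$, the lower bound is $\frac23(n!)^2$, on a network with fewer than $5n$ edges and in- and out-degrees at most two. The construction behind the upper bound works for every $k$, so it also gives the achievability part of the conjecture in [4].

### A. Scope of the Lower Bound

We examine three ways of relaxing the problem, still without local randomness.

1. **Nonlinear operations.** For $k\le n-2$, the lower bound in (1), with $n-1$ in place of $n$, holds for all schemes whose node operations are continuous. For $k=o(n)$, such schemes therefore gain only a factor $1+o(1)$ in the worst case.
2. **Leakage and errors.** On our network with $k=n-1$, a linear code needs signal-to-noise ratio $n^{\Omega(n)}$ to make the destination's mean squared error smaller than the eavesdropper's by a constant fraction of the variance of the sum. We find the exact asymptotic tradeoff.
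3. **A second symbol.** With two real numbers per edge, every network satisfying the condition has a linear scheme of amplification at most $kn^2$.

The factorial cost thus comes from passing everything through one real symbol. We claim no lower bound for discontinuous schemes.

### B. Other Related Works

Secure network function computation has been studied with secrecy of the sources [5], of the computed function [6], and of more general functions [7], [8]. Those works concern rates over finite alphabets, where noise amplification does not arise. Secrecy rates of amplify-and-forward relaying in layered networks are studied in [9]. We know of no earlier lower bound on amplification for the problem of [4].

Sending keys along an undirected path of secure edges is a known idea in secure message transmission; see Jain [10] and Renault, Renou and Tomala [11]. Our upper bound combines a tree version of this idea with the add-then-scale node operations of [4]. The first stage of our lower-bound network is essentially the one-edge construction of [4]. Rigidity of continuous encoders has been studied for a different problem, over-the-air computation, in [12].

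Section II gives an example, and Section III defines the model. Section IV proves (1) and the two-symbol bound. Section V treats continuous schemes, and Section VI allows leakage and errors.

## II. Motivating Example

Consider a chain of copies of the stage in Figure 1.

```
               s_i
                |
                v
 w_{i-1} =====> u_i -----> v_i ---------> w_{i+1}
                            |
                            v
 v_{i-1} ----------------> w_i =========> u_{i+1}
```
*Figure 1. Stage $i$. Double arrows are wiretapped, and $s_i$ is a source holding $X_i$.*

Let $v_0$ hold $X_0$, and omit $w_0$. In the first stage, $w_1$ can transmit $X_0-X_1$, which is independent of the sum. Node $v_1$ sends the complement $2X_1$ securely.

In the second stage, $u_2$ has only one outgoing symbol, so it merges its inputs into $M_2=X_0-X_1+X_2$. Node $v_2$ sees only $M_2$. The wiretapped output of the stage must be uncorrelated with the sum, so the secure output must have covariance $3$ with it. This forces the outputs to be
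$$
3(X_0-X_1+X_2)\qquad\text{and}\qquad -2X_0+4X_1-2X_2 .
$$
To scale up the fresh source $X_2$, node $v_2$ has had to scale up the old wiretapped signal as well. The next stage multiplies by $4$, the next by $5$, and so on.

With $20$ sources, the destination adds two numbers of standard deviation about $2\cdot10^{18}$ to obtain a sum of standard deviation $\sqrt{20}$. A relative error of $2^{-53}$ in either number, the scale of double-precision rounding, already overwhelms the result.

## III. Problem Formulation

A *network* is a directed acyclic graph $(V,E)$ with a unique node $d$ of out-degree zero, together with a set $\tilde E\subseteq E$ of wiretapped edges. The other edges are *secure*. The set $S$ of nodes of in-degree zero has size $n\ge2$. Each $s\in S$ holds an independent $X_s\sim N(0,1)$, and $Z=\sum_sX_s$. For a random variable $U$, write $\|U\|^2=\mathbf E[U^2]$.

Let $V'$ consist of the sources and the nodes reachable from them along secure edges. Let $E'$ be the set of secure edges with tail in $V'$. The network is *admissible* if every source is joined to $d$ by an undirected path in $E'$. This is the condition shown to be necessary in [4, Theorem 2].

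A *code* assigns to each edge $e$ a real signal $Y_e$, which is a deterministic function of the inputs of its tail. The input of a source $s$ is $X_s$. The destination computes an output $\hat Z$ from its inputs. The code is *linear* or *continuous* if all these functions are. It is a *secret scheme* if, without noise, $\hat Z=Z$ almost surely and $(Y_e)_{e\in\tilde E}$ is independent of $Z$.

We require $\|Y_e\|\le1$ for every edge. Let $D_e(\sigma)$ be the value of $\|\hat Z-Z\|^2$ when independent $N(0,\sigma^2)$ noise is added on $e$ alone. The *amplification* of a secret scheme is
$$
\Gamma=\max_{e\in E}\ \liminf_{\sigma\to0}\frac{D_e(\sigma)}{\sigma^2}.
$$
Define $\Gamma(n,k)$ by taking the infimum of $\Gamma$ over linear secret schemes, and then the supremum over admissible networks with $n$ sources and $|\tilde E|\le k$. Write $(n)_k=n(n-1)\cdots(n-k+1)$, with $(n)_k=n!$ for $k\ge n$.

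In a linear code, let $b_e$ be the gain from edge $e$ to the output. Then $\Gamma=\max_e b_e^2$. Independent noise on all edges produces mean squared error $\sigma^2\sum_eb_e^2$, which lies between $\Gamma\sigma^2$ and $|E|\Gamma\sigma^2$.

Call $T_e=b_eY_e$ the *contribution* of $e$. The power constraint gives
$$
\Gamma\ge\|T_e\|^2. \tag{2}
$$
By linearity, the incoming and outgoing contributions have equal sums at every node outside $S\cup\{d\}$. If $\hat Z=Z$, the contributions leaving a source $s$ sum to $X_s$.

## IV. Linear Schemes

For $1\le k\le n-1$, put $m=n-k$ and define the *ladder* $L(n,k)$ as follows. It has $m$ base sources, each with one secure edge to a node $v_0$. For $1\le i\le k$, it has a source $s_i$ holding $X_i$ and nodes $u_i,v_i,w_i$. With $u_{k+1}=w_{k+1}=d$, the remaining edges are:

- secure edges $(s_i,u_i)$, $(u_i,v_i)$, $(v_i,w_i)$ for $1\le i\le k$;
- secure edges $(v_i,w_{i+1})$ for $0\le i\le k$;
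- wiretapped edges $(w_i,u_{i+1})$ for $1\le i\le k$.

Here $V'=V$ and the secure edges form a spanning tree, so the ladder is admissible.

Let $n_i=m+i$, and let $Z_i$ be the sum of the base sources and $X_1,\dots,X_i$. Define linear forms by $P_0=Z_0$, $W_0=0$ and
$$
M_i=W_{i-1}+X_i,\qquad P_i=n_iM_i,\qquad W_i=Z_i-P_i. \tag{3}
$$
By induction, $\operatorname{Cov}(M_i,Z)=1$ and $\operatorname{Cov}(W_i,Z)=0$. We begin with the lower bound.

**Theorem 1 (Converse).** *For $1\le k\le n-1$, every linear secret scheme on $L(n,k)$ has*
$$
\Gamma\ge\frac{n-k+1}{n-k+2}\,(n)_k^2 .
$$

*Proof.* Let $M_i',P_i',W_i'$ be the contributions of $(u_i,v_i)$, $(v_i,w_{i+1})$ and $(w_i,u_{i+1})$, with $W_0'=0$. Conservation at $u_i$ gives $M_i'=W_{i-1}'+X_i$. Summing the conservation equations over the base sources, $v_0$ and the first $i$ stages gives $P_i'+W_i'=Z_i$.

Secrecy implies $\operatorname{Cov}(W_i',Z)=0$, so $\operatorname{Cov}(M_i',Z)=1$ and $\operatorname{Cov}(P_i',Z)=n_i$. Both $M_i'$ and $P_i'$ are multiples of the only input of $v_i$. Hence $P_i'=n_iM_i'$, and the contributions are exactly the forms (3).

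Put $a_i=\|M_i\|^2$, so that $a_1=1$. Since $W_i$ is uncorrelated with $Z_i$, we have $n_i^2a_i=\|P_i\|^2=n_i+\|W_i\|^2$. Thus $a_{i+1}=n_i^2a_i-n_i+1$, and
$$
a_{i+1}-\frac1{n_{i+1}+1}\ \ge\ a_{i+1}-\frac1{n_i+1}\ =\ n_i^2\Big(a_i-\frac1{n_i+1}\Big).
$$
Iterating,
$$
\|P_i\|^2=n_i^2a_i\ge\frac{m+1}{m+2}\,(n_1\cdots n_i)^2. \tag{4}
$$
Take $i=k$ and apply (2). ∎

Next we show that no admissible network is much worse than the ladder.

**Theorem 2 (Achievability).** *For $k\ge1$, every admissible network with $n$ sources and at most $k$ wiretapped edges has a linear secret scheme with $\Gamma\le(n)_k^2$.*

*Proof sketch.* The covariances of the contributions with $Z$ form a signed flow, in which each source supplies one unit and wiretapped edges carry nothing. We route this flow on a tree of secure edges. Each node adds its inputs and divides the result in proportion to the flow. For a suitable tree, at most $k$ nodes use a coefficient above one, and the $j$-th largest such coefficient is at most $n-j+1$. A potential function converts this into a variance bound.

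*Proof of Theorem 2.* A *sink* of a subgraph is a node with no outgoing edge in that subgraph.

**Claim 1.** *The graph $(V',E')$ contains a tree $\mathcal T$, in the undirected sense, which includes $S\cup\{d\}$ and satisfies:*

*(a) every non-source node of $\mathcal T$ has an incoming edge in $\mathcal T$;*

*(b) $\mathcal T$ has at most $k+1$ sinks;*

*(c) every leaf lies in $S\cup\{d\}$.*

By admissibility, $(V',E')$ is weakly connected and contains $d$. Each of its sinks other than $d$ is the tail of a wiretapped edge. Select one outgoing edge at each non-sink. These edges form a forest, since a cycle among them would be directed. Extend the forest to a spanning tree, which then satisfies (b).

If (a) fails, let $v$ be the earliest violating node in a fixed topological order. All tree edges at $v$ are outgoing.

- If there is only one, $(v,w)$, delete it and $v$.
- Otherwise, walk backwards from $v$ in $E'$ until the tree is first met. This is possible because every non-source node of $V'$ has an incoming edge in $E'$, and the tree contains all sources. Add this path. The resulting cycle contains an old edge $(v,w)$, which we delete.

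Neither operation creates a sink. Node $v$ no longer violates (a), and the only possible new violator is the later node $w$. So the process terminates.

Finally, repeatedly delete leaves outside $S\cup\{d\}$. By (a), such a leaf is a sink. Deleting it preserves (a) and creates at most one new sink. This proves the claim.

**The scheme.** Root $\mathcal T$ at $d$. For $v\ne d$ in $\mathcal T$, let $A_v$ be the set of sources in the subtree of $v$, and put $N_v=|A_v|$. By (c), $N_v\ge1$.

Call $v$ *upward* if the edge between $v$ and its parent leaves $v$, and *downward* otherwise. Give that edge flow $\phi(e)=N_v$ or $\phi(e)=-N_v$, respectively. Edges outside $\mathcal T$ have flow zero. For every $v\ne d$,
$$
\phi_v:=\sum_{e\text{ leaving }v}\phi(e)=\mathbf 1\{v\in S\}+\sum_{e\text{ entering }v}\phi(e). \tag{5}
$$
There are three kinds of such nodes.

- If $v$ is upward, its incoming tree edges have positive flow, so $\phi_v\ge1$ by (a). Its outgoing tree edges, except the one to its parent, have negative flow.
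- If $v$ is downward and is not a sink of $\mathcal T$, all its outgoing tree edges have negative flow, so $\phi_v<0$.
- Otherwise $v$ has no outgoing tree edge, and $\phi_v=0$.

Let $U_v$ be the sum of the inputs of $v$. If $\phi_v\ne0$, node $v$ sends $(\phi(e)/\phi_v)U_v$ on each outgoing edge $e$. If $\phi_v=0$, it sends $U_v$ on one outgoing edge and zero on the others. The destination adds its inputs. We impose the power constraint at the end.

The outgoing coefficients at each node sum to one. Hence $\hat Z=Z$ and every $b_e$ equals one. By (5) and induction in topological order, $\operatorname{Cov}(T_e,Z)=\phi(e)$. This vanishes on $\tilde E$, and joint Gaussianity gives secrecy.

Call an upward node with at least two outgoing tree edges an *amplifier*. It uses one coefficient $g=N_v/\phi_v\in(1,N_v]$ and nonpositive coefficients of total $1-g$. All other nodes use coefficients in $[0,1]$.

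**Claim 2.** *There are at most $\min\{k,n-1\}$ amplifiers, and the $j$-th largest of their values $N_v$ is at most $n-j+1$.*

In a tree, $\sum_v(\operatorname{outdeg}(v)-1)=-1$. By (b), there are therefore at most $k$ amplifiers.

An amplifier $v$ has a child joined by an outgoing edge. By (a), it is also a source or has a child joined by an incoming edge. Thus $N_v\ge2$, and $A_c\subsetneq A_v$ for every child $c$. The sets $A_v$ of different amplifiers are consequently disjoint or strictly nested.

Such a family of sets, each of size at least two, on $q$ points has at most $q-1$ members. (Contract a minimal member to a point and use induction.) In particular there are at most $n-1$ amplifiers. Now order the sets by decreasing size and contract the $j$-th, of size $N$. The preceding $j-1$ sets form such a family on $n-N+1$ points. Hence $j-1\le n-N$, proving the claim.

**The variance bound.** Process the nodes in topological order. Call a signal *pending* if it has been produced but not yet used; initially the pending signals are the $X_s$. They always sum to $Z$.

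Let $\nu_s$ be the total absolute value of the negative coefficients of $X_s$ in the pending signals. Its positive coefficients then total $\nu_s+1$. Define
$$
\Psi=\sum_s\nu_s(\nu_s+1),
$$
which is initially zero. If $U=\sum_sc_sX_s$ is a sum of some pending signals, then $-\nu_s\le c_s\le\nu_s+1$. On this interval,
$$
c_s^2\le c_s+\nu_s(\nu_s+1),\qquad |c_s|(2\nu_s+1)\le c_s+2\nu_s(\nu_s+1). \tag{6}
$$
In particular,
$$
\|U\|^2\le\operatorname{Cov}(U,Z)+\Psi. \tag{7}
$$

Adding pending signals cannot increase any $\nu_s$, and dividing a signal with nonnegative coefficients leaves every $\nu_s$ unchanged. When an amplifier divides $U_v=\sum_sc_sX_s$, each $\nu_s$ increases by $(g-1)|c_s|$. Using $\sum_sc_s=\phi_v$ and (6), the new potential satisfies
$$
\begin{aligned}
\Psi'&=\Psi+(g-1)\sum_s|c_s|(2\nu_s+1)+(g-1)^2\sum_sc_s^2\\
&\le\Psi+(g-1)(\phi_v+2\Psi)+(g-1)^2(\phi_v+\Psi)\\
&=g^2\Psi+g(g-1)\phi_v\ \le\ N_v^2\Psi+N_v(N_v-1).
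\end{aligned}
$$
Thus $\Psi'+1\le\Phi_{N_v}(\Psi+1)$, where $\Phi_N(x)=N^2x-(N-1)$. For $N,x\ge1$, this function is nondecreasing in both arguments and is at least $x$.

By Claim 2, we may enlarge the values $N_v$ and append steps until each factor of $(n)_k$ other than $1$ occurs exactly once. Each step multiplies by at most $N^2$, and the step $N=n$ also subtracts $n-1$. Therefore $\Psi+1\le(n)_k^2-(n-1)$ at all times. Since $\phi(e)\le n$, (7) gives $\|T_e\|\le(n)_k$ for every edge.

Finally, let the sources divide by $(n)_k$ and the destination multiply by $(n)_k$. The power constraint now holds, and $\Gamma=(n)_k^2$. ∎

Theorems 1 and 2 prove (1). In the ladder, the growth occurs because signals already uncorrelated with $Z$ pass through further amplifiers. A second symbol lets them bypass the amplifiers.

**Theorem 3 (Two symbols per edge).** *Take an admissible network with $n$ sources and at most $k$ wiretapped edges, where $k\ge1$. Replace each edge by two parallel copies, both wiretapped if the original is. The resulting network has a linear secret scheme with $\Gamma\le kn^2$.*

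*Proof.* Run the preceding scheme on the first copies, except that a node with $\phi_v=0$ diverts $U_v$ to the second copies. Each node adds its second-copy inputs to its diverted signal, if any, and forwards the total on the second copy of one outgoing edge. The destination adds everything.

Again $\hat Z=Z$ and all gains $b_e$ equal one. First-copy signals have covariance $\phi(e)$ with $Z$, and second-copy signals have covariance zero. So the scheme is secret.

Regard the diverted signals as remaining pending. Every second-copy signal is a sum of some of them, so (7) applies to all edges.

An upward node now receives nonzero first-copy signals only from its upward children. By induction, $U_v$ has nonnegative coefficients at every upward node. Each amplifier therefore increases $\sum_s\nu_s$ by $(g-1)\phi_v\le n-1$.

Moreover, $X_s$ meets amplifiers only on the initial run of upward nodes along the tree path from $s$ to $d$. Each of these amplifiers adds the same amount to $\nu_s$ and to the coefficient of $X_s$ along that run. This coefficient starts at $1$ and never exceeds the flow, which is at most $n$. Hence $\nu_s+1\le n$, and $\Psi\le kn(n-1)$.

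By (7), all variances are at most $n+kn(n-1)\le kn^2$. Rescale as before. ∎

## V. Continuous Schemes

On the ladder, each stage forces the preceding stage to act additively. Secrecy then determines the coefficients, even if the node operations are nonlinear.

**Theorem 4 (Continuous converse).** *For $1\le k\le n-2$, there is an admissible network with $n$ sources and $k$ wiretapped edges on which every continuous secret scheme has*
$$
\Gamma\ge\frac{n-k}{n-k+1}\,(n-1)_k^2 .
$$

*Proof.* Take $L(n,k+1)$ and make its last wiretapped edge secure. Use the forms (3), with $m=n-k-1$. By continuity, $\hat Z=Z$ for every value of the sources. We need two facts about continuous functions.

**Claim 3.** *If $f:\mathbb R^q\to\mathbb R$ and $g:\mathbb R\to\mathbb R$ are continuous and $g(f(x))=\sum_jx_j$, then $f(x)=H(\sum_jx_j)$ for a continuous, strictly monotone $H$.*

On any line parallel to the first axis, $f$ is injective. The image of that line is an open interval on which $g$ is injective. Thus $g$ is locally injective on the interval $f(\mathbb R^q)$, and hence strictly monotone there. Take $H$ to be its inverse.

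**Claim 4.** *Suppose continuous real-valued functions satisfy*
$$
G\big(\pi(t),\,\mu(\omega(z,t),x)\big)=z+x\qquad\text{for all }(z,t,x)\in\mathbb R^3. \tag{8}
$$
*Then there are continuous functions $c$ and $\beta$, with $\beta$ strictly monotone, such that for all real arguments*
$$
\mu(\omega(z,t),x)=\beta(z+x-c(t)),\qquad G(\pi(t),\beta(y))=y+c(t). \tag{9}
$$

For fixed $t$, Claim 3 gives $\mu(\omega(z,t),x)=H_t(z+x)$ with $H_t$ continuous and strictly monotone. In particular, $\omega(\cdot,t)$ is injective, so its image is open.

For $t'$ near $t$, we can therefore write $\omega(0,t')=\omega(z,t)$ for some $z$. Then $H_{t'}(x)=H_t(z+x)$ for all $x$, so $H_{t'}$ is a translate of $H_t$. Since $\mathbb R$ is connected, all $H_t$ are translates of $\beta=H_0$.

This gives the first identity, with $c(t)=-\beta^{-1}(\mu(\omega(0,t),0))$ continuous. Substituting it into (8) gives the second, proving the claim.

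**Identifying the signals.** We show by induction, for $1\le i\le k+1$, that $Y_{v_{i-1},w_i}$ is a continuous function of $P_{i-1}$ and $Y_{u_i,v_i}$ is a continuous function of $M_i$. For $i=1$, the first assertion follows from Claim 3 after setting the non-base sources to zero. The second is immediate.

Assume both assertions for some $i\le k$. Since $P_{i-1}=Z_i-M_i$, there are continuous functions with
$$
Y_{v_i,w_{i+1}}=\pi(M_i),\qquad Y_{w_i,u_{i+1}}=\omega(Z_i,M_i),\qquad Y_{u_{i+1},v_{i+1}}=\mu(Y_{w_i,u_{i+1}},X_{i+1}).
$$
When all sources after $s_{i+1}$ are zero, the output is a continuous function $G$ of the first and third of these signals.

Put $a=\|M_i\|^2\ge1$. We can write $Z_i=M_i/a+R$, where $R$ is Gaussian, independent of $M_i$, and has variance $\tau=n_i-1/a>0$. Thus $(Z_i,M_i,X_{i+1})$ ranges over $\mathbb R^3$, and (8) holds. By Claim 4,
$$
Q:=Z_i-c(M_i)=\beta^{-1}\big(\mu(Y_{w_i,u_{i+1}},0)\big)
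$$
is a function of a wiretapped signal. So $Q$ is independent of $Z$.

We determine $c$ by a characteristic function calculation of a classical kind (compare [13]). Put $q(t)=t/a-c(t)$ and $\mathrm j=\sqrt{-1}$. Then $Q=R+q(M_i)$, and $Z=M_i/a+R+(Z-Z_i)$ is a sum of three independent terms. Integrating out $R$ and $Z-Z_i$ in the identity
$$
\mathbf E e^{\mathrm j\lambda Q+\mathrm j\theta Z}=\mathbf Ee^{\mathrm j\lambda Q}\;\mathbf Ee^{\mathrm j\theta Z}
$$
gives, for all real $\lambda,\theta$,
$$
\mathbf E\,e^{\mathrm j\lambda q(M_i)+\mathrm j\theta M_i/a}
=e^{\tau\lambda\theta-\theta^2/(2a)}\,\mathbf E\,e^{\mathrm j\lambda q(M_i)}
=\kappa(\lambda)\,\mathbf E\,e^{-\mathrm j\tau\lambda M_i+\mathrm j\theta M_i/a},
$$
where $\kappa(\lambda)$ does not depend on $\theta$.

By uniqueness of Fourier transforms and continuity, $e^{\mathrm j\lambda(q(t)+\tau t)}$ is constant in $t$ for every $\lambda$. Hence $q(t)+\tau t$ is constant, which means $c(t)=n_it+c_0$. Now (9) gives $Y_{u_{i+1},v_{i+1}}=\beta(M_{i+1}-c_0)$. Also $\pi(M_i)=\pi(P_i/n_i)$. This completes the induction.

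**Adding noise.** Consider $e=(v_k,w_{k+1})$, and write $Y_e=\psi(P)$ with $P=P_k$. For $i=k$ there are no later sources, so $G$ computes the actual output. The second identity in (9) has two consequences. First, $\psi$ is injective, say increasing. Second, replacing $\psi(P)$ by $\psi(P')$ on $e$ changes the output by exactly $P'-P$.

Add noise $\sigma\xi$ on $e$, where $\xi\sim N(0,1)$. The image of $\psi$ is open, so for fixed $(P,\xi)$ and small $\sigma$ the error is $\psi^{-1}(\psi(P)+\sigma\xi)-P$. A monotone function is differentiable almost everywhere. Hence the squared error divided by $\sigma^2$ tends almost surely to $\xi^2/\psi'(P)^2$, possibly infinite. Fatou's lemma and Jensen's inequality give
$$
\Gamma\ge\mathbf E[\psi'(P)^{-2}]\ge(\mathbf E\psi'(P))^{-2}.
$$
If $p$ is the density of $P$, Gaussian integration by parts and the power constraint give
$$
\mathbf E\psi'(P)\le\int p\,d\psi=\frac{\mathbf E[P\psi(P)]}{\|P\|^2}\le\frac1{\|P\|}.
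$$
Thus $\Gamma\ge\|P_k\|^2$, and (4) finishes the proof. ∎

## VI. Leakage and Errors at Finite Noise

We now drop both exact recovery and exact secrecy. Let every edge of $L(n,n-1)$ add independent $N(0,\sigma^2)$ noise. Consider any linear code whose transmitted signals, including forwarded noise, have power at most one. The eavesdropper observes the channel outputs of the wiretapped edges.

Let $D=\|\hat Z-Z\|^2$, and let $D_{\mathrm E}$ be the eavesdropper's minimum mean squared error for $Z$. Define $\Delta_n(\sigma)$ as the supremum of $D_{\mathrm E}-D$ over these codes.

**Theorem 5 (Tradeoff for linear codes).** *If $\log(1/\sigma_n)/(n\log n)\to\alpha\in[0,1]$, then*
$$
\Delta_n(\sigma_n)=(\alpha+o(1))\,n.
$$
*This is attained by codes whose wiretapped outputs are independent of $Z$.*

In particular, suppose the signal-to-noise ratio is at most exponential in $n$. Under any scalar linear code without local randomness, the eavesdropper on this network then estimates the sum as well as the destination does, up to $o(n)$ in mean squared error.

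*Proof sketch.* For achievability, use only about $\alpha n$ final stages. For the converse, take covariances with the eavesdropper's estimation error instead of $Z$. These covariances vanish on wiretapped edges for every code. An advantage $\rho$ forces a large flow through almost all of the last $\rho$ stages, and the gains of those stages multiply. The Appendix gives the full proof.

## Appendix: Proof of Theorem 5

Write $k=n-1$ and $\sigma=\sigma_n$.

### A. Achievability

For $\alpha=0$, use the zero code. Otherwise fix $0<\varepsilon<\alpha$ and let $j=\lfloor(\alpha-\varepsilon)n\rfloor$. Use only the last $j$ sources, treating the first of them as the base source. Run the scheme (3) for $j$ sources: each $u$-node and $w$-node adds its inputs, and each $v$-node divides its input with coefficients $g$ and $1-g$, where $1\le g\le n$. Unused edges are ignored. Sources divide by $C=\sqrt{6n}\,(2n)^j$, and the destination multiplies by $C$.

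The sum of the absolute coefficients at a $v$-node is at most $2n$. So the gain between any two edges is at most $(2n)^j$ in absolute value. There are at most $6n$ source and noise variables, and $C\sigma=n^{-(\varepsilon+o(1))n}$. The power constraint therefore holds for large $n$.

The wiretapped outputs are uncorrelated with $Z$, hence independent of it, and $D_{\mathrm E}=n$. Also $D\le n-j+5nC^2\sigma^2=n-j+o(1)$. Let $\varepsilon\to0$.

### B. Converse

Collect the sources and the normalized edge noises in a standard Gaussian vector $\xi$. Let $R$ be $Z$ minus its conditional expectation given the wiretapped outputs. Write
$$
Z=\langle z,\xi\rangle,\qquad\hat Z=\langle h,\xi\rangle,\qquad R=\langle r,\xi\rangle,
$$
where $z$ is the indicator vector of the source coordinates. Then $D=\|z-h\|^2$ and $D_{\mathrm E}=\|r\|^2=\langle r,z\rangle\le n$.

Fix $\varepsilon>0$, and suppose $\rho:=D_{\mathrm E}-D\ge3\varepsilon n$. Then $D\le n$ and $\|h\|\le2\sqrt n$.

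In this proof, let $P_i$ be $b_e$ times the signal *transmitted* on $e=(v_i,w_{i+1})$. Let $W_i$ be $b_e$ times the signal *received* on $e=(w_i,u_{i+1})$, with $W_0=0$. Since $\sigma^2b_e^2\le D$, the power constraint gives
$$
\|P_k\|\le\sqrt n/\sigma. \tag{10}
$$

**Step 1: The flow is large.** Let $J_i$ index the base source, $X_1,\dots,X_i$, and the noises on edges leaving the base source, $v_0$ or a node of the first $i$ stages, except the noise on $(v_i,w_{i+1})$. The two signals defining $P_i,W_i$ depend only on these variables, and these variables reach the output only through those two signals. Hence
$$
P_i+W_i=\sum_{j\in J_i}h_j\xi_j,\qquad\text{so}\qquad\|W_i\|\ge\|P_i\|-2\sqrt n. \tag{11}
$$
As $R$ is uncorrelated with $W_i$,
$$
F_i:=\operatorname{Cov}(P_i,R)=\sum_{j\in J_i}h_jr_j.
$$

Put $\delta_j=2r_jz_j-r_j^2-(z_j-h_j)^2$. Then $\sum_j\delta_j=\rho$ and $\delta_j\le z_j^2$. Also $2h_jr_j-\delta_j=(r_j+h_j-z_j)^2\ge0$. Exactly $k-i$ source coordinates lie outside $J_i$, so
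$$
2F_i\ge\sum_{j\in J_i}\delta_j\ge\rho-(k-i). \tag{12}
$$

**Step 2: A large flow forces a large gain.** Let $K_i$ index $X_i$ and the noises on $(s_i,u_i)$ and $(u_i,v_i)$. These sets are disjoint. Let $Y$ be the signal received at $v_i$, and let $Y'$ be its part involving $K_i$. Then $Y-Y'$ is a multiple of the preceding wiretapped output (zero if $i=1$), and is independent of $Y'$.

Write $P_i=\gamma Y$ and $b=b_{(u_i,v_i)}$. Since $u_i$ has only one outgoing edge,
$$
\|W_{i-1}\|=|b|\,\|Y-Y'\|\le|b|\,\|Y\|,\qquad\|h_{K_i}\|=|b|\,\|Y'\|.
$$
Moreover, $F_i=\gamma\operatorname{Cov}(Y',R)\le|\gamma|\,\|Y'\|\,\|r_{K_i}\|$. Consequently,
$$
F_i\le\|r_{K_i}\|\,\|P_i\|,\qquad F_i\|W_{i-1}\|\le\|r_{K_i}\|\,\|h_{K_i}\|\,\|P_i\|.
$$
With $\theta_i=1+\|r_{K_i}\|^2+\|h_{K_i}\|^2$, we obtain
$$
\|P_i\|\ge\frac{F_i}{\theta_i}\max\{1,\|W_{i-1}\|\},\qquad\sum_i\theta_i\le6n. \tag{13}
$$

**Step 3: The gains multiply.** Consider the last $\ell=\lfloor\rho-2\varepsilon n\rfloor\le k$ stages. By (12), each has $F_i\ge\varepsilon n$. Put $\lambda_i=\varepsilon\sqrt n/(4\theta_i)$, so that $F_i/\theta_i\ge4\sqrt n\,\lambda_i$. By the AM–GM inequality, the product of any $q\ge1$ of the $\lambda_i$ is at least
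$$
\left(\frac{\varepsilon q}{24\sqrt n}\right)^q. \tag{14}
$$

Among the initial segments of these $\ell$ stages, including the empty one, discard one whose product of the $\lambda_i$ is smallest. That product is at most one, so by (14) at most $24\sqrt n/\varepsilon$ stages are discarded.

Number the remaining stages $i_0+1,\dots,i_0+t=k$. For large $n$, we have $t\ge\varepsilon n/2$. By the choice of the discarded segment, every partial product $\Lambda_j=\lambda_{i_0+1}\cdots\lambda_{i_0+j}$ is at least one. Alternating (13) and (11), induction gives, for $1\le j\le t$,
$$
\|P_{i_0+j}\|\ge2(2\sqrt n)^j\Lambda_j,\qquad\|W_{i_0+j}\|\ge(2\sqrt n)^j\Lambda_j.
$$
Combining the case $j=t$ with (10) and (14),
$$
(\varepsilon t/12)^t\le\sqrt n/\sigma.
$$
Since $t\ge\varepsilon n/2$, taking logarithms gives $t\le(\alpha+o(1))n$, uniformly over the codes under consideration. Therefore
$$
\rho\le t+24\sqrt n/\varepsilon+2\varepsilon n+1\le(\alpha+2\varepsilon+o(1))n.
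$$
All other codes have $\rho<3\varepsilon n$. Letting $\varepsilon\to0$ completes the proof. ∎
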